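\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\re}{\mathbb{R}}
\newcommand{\Ly}{\mathscr{L}}
\newcommand{\shuffle}{\mathbin{\sqcup\mkern-3mu\sqcup}}
\newcommand{\allpoly}{\re\langle X\rangle}
\newcommand{\ball}{B_1^m(R)[0,\Delta]}

\begin{document}

\title[Convergence under Lyndon Word Transduction]
{Lyndon Word Transduction of Chen--Fliess Series: A Short Proof of
Degreewise Convergence and a Counterexample to Termwise Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Chen--Fliess series can be rewritten as a series of monomials in the
iterated integrals of Lyndon words. Gray, Raza, Berlin, and Duffaut Espinosa
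state that the new series converges absolutely and uniformly, for small inputs
and times, whenever the generating series is locally convergent. It is shown
here that this depends on how the series is summed. If monomials of equal
degree are added first, the statement is true and has a proof of a few lines,
with a sharp domain of convergence. If absolute values are taken term by term,
as in the original argument, it is false for every alphabet with at least two
letters, and no other homogeneous free generators of the shuffle algebra make
it true. The series that do converge termwise are characterized by a bound on
their coefficients.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A Chen--Fliess series $F_c$ expresses the output of a nonlinear system as a
weighted sum of iterated integrals of the input \cite{Fliess}. Each of these
integrals is a polynomial in those indexed by Lyndon words
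\cite{Radford,Reutenauer}. Gray, Raza, Berlin, and Duffaut Espinosa
\cite{GRBD} use this fact to replace $F_c$ by a series $F_{\Ly(c)}$ of Lyndon
monomials, whose evaluation usually needs far fewer integrations. Their main
convergence theorem \cite[Theorem~4.7]{GRBD} is the following assertion.

\begin{quote}
(A) If $c$ is locally convergent, then there are $R,\Delta>0$ such that
$F_{\Ly(c)}[u]$ converges absolutely and uniformly on $[0,\Delta]$ whenever
$\|u\|_1\le R$.
\end{quote}

The goal of this paper is to settle (A) by the simplest possible means. The
assertion has two readings, since absolute values can be placed around each
homogeneous part of the series or around each term. The argument in
\cite{GRBD} aims at the termwise reading. \emph{That form of (A) is not proved
here, because it is false.} The results are as follows.

\begin{enumerate}
\item[i)] The degreewise form of (A) holds for every locally convergent $c$,
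and the sum is $F_c[u]$ (Theorem~\ref{th:degreewise}). This is the form needed
for the algorithms in \cite{GRBD}, which truncate by degree.
\item[ii)] The termwise form fails as soon as there is one input. A
counterexample is $c=\sum_{n\ge0}(2n)!\,(x_0x_1)^n$
(Theorem~\ref{th:counterexample}).
\item[iii)] Termwise convergence for small inputs and times is equivalent to
an explicit bound on the coefficients of $\Ly(c)$
(Theorem~\ref{th:criterion}).
\item[iv)] With at least one input, the termwise form remains false if the
Lyndon words are replaced by any other homogeneous free generators of the real
shuffle algebra (Theorem~\ref{th:generators}).
\end{enumerate}

The closest earlier work is \cite{GRBD} itself; no other treatment of (A)
appears to be available. The approach there is to represent $\Ly$ and
$\Ly^{-1}$ by matrices and to bound their row sums, using two shuffle
identities and the asymptotics of central binomial coefficients and ordered
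Bell numbers. The step that fails is identified in
Subsection~\ref{subsec:counterexample}. Related questions have been studied for
Lie-type expansions. For analytic vector fields, the Magnus expansion can
diverge for arbitrarily small times and inputs \cite{BLM}, whereas Sussmann's
infinite product converges locally \cite{LM}. Neither result concerns the
monomial series in (A). The mismatch behind ii), between $1/n!$ and $1/(2n)!$,
is familiar from rough path theory, where it prevents the exponential of a Lie
bracket from being the signature of a path of finite length (see \cite{FLS}).

The simplification comes from not estimating $\Ly$ at all. The parts of degree
$k$ of $F_c$ and $F_{\Ly(c)}$ are the same function, so the classical bound for
one is a bound for the other. The counterexample needs only the diagonal
entries of the triangular matrix that defines $\Ly$. No result of \cite{GRBD}
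is used in any proof.

Section~\ref{sec:prelim} fixes notation and states the classical facts that are
needed. Section~\ref{sec:degreewise} proves i), and
Section~\ref{sec:termwise} proves ii)--iv). Conclusions follow, and an appendix
contains the proof of a lemma used only for iv).

\section{Preliminaries}
\label{sec:prelim}

Let $X=\{x_0,\ldots,x_m\}$ with $x_0<\cdots<x_m$. The set of all words is
$X^\ast$, ordered lexicographically, and $X^k$ is the set of words $\eta$ of
length $|\eta|=k$. A series is written $c=\sum_\eta(c,\eta)\eta$. Coefficients
are real, since vector outputs can be treated one component at a time. The
space $\allpoly$ of polynomials is a commutative algebra under the
\emph{shuffle product}, whose unit is the empty word $\emptyset$ and which
satisfies
\begin{equation}\label{eq:shuffle}
(x_i\eta)\shuffle(x_j\xi)=x_i(\eta\shuffle x_j\xi)+x_j(x_i\eta\shuffle\xi).
\end{equation}

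\subsection{Chen--Fliess series}

Let $\ball$ be the set of integrable $u:[0,\Delta]\to\re^m$ with
$\|u\|_1:=\max_{1\le i\le m}\|u_i\|_{L_1}\le R$. Put $u_0=1$ and define
\[
E_\emptyset[u]=1,\qquad
E_{x_i\eta}[u](t)=\int_0^t u_i(\tau)E_\eta[u](\tau)\,d\tau .
\]
The map $\eta\mapsto E_\eta$ is extended linearly to $\allpoly$. The
\emph{Chen--Fliess series} of $c$ is $F_c[u]=\sum_\eta(c,\eta)E_\eta[u]$, and
$c$ is \emph{locally convergent} if, for some $K,M>0$,
\begin{equation}\label{eq:LC}
|(c,\eta)|\le KM^{|\eta|}|\eta|!,\qquad \eta\in X^\ast .
\end{equation}

Two classical properties of iterated integrals will be used
\cite{Ree,Fliess,GrayWang}. First, the product rule, \eqref{eq:shuffle}, and
induction on $|\eta|+|\xi|$ give
\begin{equation}\label{eq:product}
E_\eta[u]\,E_\xi[u]=E_{\eta\shuffle\xi}[u].
\end{equation}
Second, let $u\in\ball$ and $v=\sum_{i=0}^m|u_i|$. For $t\in[0,\Delta]$,
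\begin{equation}\label{eq:decay}
\begin{split}
\sum_{\eta\in X^k}|E_\eta[u](t)|
&\le\int_{t\ge\tau_1\ge\cdots\ge\tau_k\ge0}v(\tau_1)\cdots v(\tau_k)\,d\tau\\
&=\frac1{k!}\Big(\int_0^tv\Big)^k\le\frac{(\Delta+mR)^k}{k!}.
\end{split}
\end{equation}

\subsection{Lyndon words and the map $\Ly$}

A nonempty word is a \emph{Lyndon word} if it is strictly smaller than all its
nontrivial rotations. Let $L$ be the set of these words. Every word has a
unique factorization $\eta=\lambda_1^{n_1}\cdots\lambda_r^{n_r}$ with
$\lambda_1>\cdots>\lambda_r$ in $L$ and all $n_j\ge1$ \cite{CFL}. The
definition of $\Ly$ rests on the following theorem.

\begin{theorem}[Radford \cite{Radford}; see {\cite[Theorem~6.1]{Reutenauer}}]
\label{th:Radford}
For $\eta$ factored as above, the polynomial
\[
Q_\eta=\frac{\lambda_1^{\shuffle n_1}\shuffle\cdots\shuffle
\lambda_r^{\shuffle n_r}}{n_1!\cdots n_r!}
\]
equals $\eta$ plus a linear combination of smaller words of the same length.
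\end{theorem}

Introduce commuting variables $l_\lambda$, $\lambda\in L$. A \emph{Lyndon
monomial} $l=l_{\lambda_1}\cdots l_{\lambda_n}$, with repetitions allowed, has
\emph{degree} $|l|=\sum_j|\lambda_j|$. Let $L^k$ be the set of monomials of
degree $k$, and let $L^\ast=\bigcup_{k\ge0}L^k$. By unique factorization, $L^k$
has $(m+1)^k$ elements. Polynomials and formal series in these variables form
$\re[L]$ and $\re[[L]]$.

By Theorem~\ref{th:Radford}, the $Q_\eta$ are a basis of $\allpoly$. Hence there
is a unique algebra isomorphism $\Ly:(\allpoly,\shuffle)\to\re[L]$ with
$\Ly(\lambda)=l_\lambda$ for all $\lambda\in L$. It preserves degree, so it
extends to series one degree at a time. For $d\in\re[[L]]$, set
\[
F_d[u]=\sum_{l\in L^\ast}(d,l)E_l[u],\qquad
E_{l_{\lambda_1}\cdots l_{\lambda_n}}[u]
:=E_{\lambda_1}[u]\cdots E_{\lambda_n}[u].
\]
The passage from $F_c$ to $F_{\Ly(c)}$ is the \emph{Lyndon word transduction}
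of \cite{GRBD}. The two readings of (A) can now be stated precisely.

\begin{definition}
The series $F_d$ \emph{converges degreewise} on $\ball$ if, for every $u$ in
this ball, the first of the series
\[
\sum_{k=0}^\infty\Big|\sum_{l\in L^k}(d,l)E_l[u](t)\Big|,\qquad
\sum_{k=0}^\infty\sum_{l\in L^k}\big|(d,l)E_l[u](t)\big|
\]
converges uniformly on $[0,\Delta]$. It \emph{converges termwise} if the same
is true of the second.
\end{definition}

\section{Degreewise Convergence under Lyndon Word Transduction}
\label{sec:degreewise}

This section proves the form of (A) that holds for all locally convergent
series.

\begin{theorem}\label{th:degreewise}
Let $c$ satisfy \eqref{eq:LC}, and choose $R,\Delta>0$ with
$\rho:=M(\Delta+mR)<1$. Then $F_{\Ly(c)}$ converges degreewise on $\ball$, and
its sum is $F_c$. For every $u$ in the ball and $t\in[0,\Delta]$, truncation
after degree $n$ causes an error of at most $K\rho^{n+1}/(1-\rho)$.
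\end{theorem}

\begin{proof}
By \eqref{eq:product}, $E_l=E_{\Ly^{-1}(l)}$. Applying $E$ to the polynomial
identity
$\sum_{l\in L^k}(\Ly(c),l)\Ly^{-1}(l)=\sum_{\eta\in X^k}(c,\eta)\eta$ therefore
gives
\begin{equation}\label{eq:blocks}
\sum_{l\in L^k}(\Ly(c),l)E_l[u](t)=\sum_{\eta\in X^k}(c,\eta)E_\eta[u](t).
\end{equation}
By \eqref{eq:LC} and \eqref{eq:decay}, the absolute values of the terms on the
right add up to at most $K\rho^k$. Summing this geometric bound over $k$ proves
all the claims.
\end{proof}

The condition $\rho<1$ cannot be relaxed, as the standard extremal series
shows.

\begin{example}
Let $(c,\eta)=KM^{|\eta|}|\eta|!$ for all $\eta$, and let $u_i=R/\Delta$ for
$1\le i\le m$. Equality holds in \eqref{eq:decay} at $t=\Delta$. Both sides of
\eqref{eq:blocks} then equal $K\rho^k$, so both series diverge if $\rho\ge1$.
\end{example}

The same proof allows smaller groups of terms. The \emph{content} of a word or
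a Lyndon monomial is the vector $\alpha=(\alpha_0,\ldots,\alpha_m)$, where
$\alpha_i$ is the total number of occurrences of $x_i$. A series $c$ is
\emph{exchangeable} if $(c,\eta)$ depends only on the content of $\eta$. When
$m=0$, every series is exchangeable.

\begin{corollary}\label{co:content}
Under the hypotheses of Theorem~\ref{th:degreewise}, $F_{\Ly(c)}[u]$ converges
absolutely and uniformly for each $u\in\ball$ when monomials of equal content
are added first. If $c$ is also exchangeable, then $F_{\Ly(c)}$ converges
termwise on this ball.
\end{corollary}

\begin{proof}
Contents add under shuffling, so $\Ly^{-1}$ and $\Ly$ preserve content. Thus
\eqref{eq:blocks} holds for each content separately, and the same bound
applies. The sum of all words of content $\alpha$ is
$x_0^{\alpha_0}\shuffle\cdots\shuffle x_m^{\alpha_m}$, which $\Ly$ maps to
$\prod_il_{x_i}^{\alpha_i}/\alpha_i!$. For exchangeable $c$, each group
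therefore has at most one nonzero term.
\end{proof}

\section{Termwise Convergence under Lyndon Word Transduction}
\label{sec:termwise}

This section first shows that the grouping in Section~\ref{sec:degreewise}
cannot be removed in general. It then determines the series for which it can be
removed, and finally rules out a repair by a change of generators.

\subsection{A counterexample}
\label{subsec:counterexample}

The termwise form of (A) fails even if $|\eta|!$ in \eqref{eq:LC} is replaced
by an arbitrarily small positive power of $|\eta|!$.

\begin{theorem}\label{th:counterexample}
Let $m\ge1$ and $0<s\le1$. Choose an integer $p>1/s$, and set
\[
\lambda=x_0^{p-1}x_1,\qquad c=\sum_{n\ge0}\big((pn)!\big)^s\lambda^n .
\]
Then $|(c,\eta)|\le(|\eta|!)^s$ for all $\eta$, so $c$ is locally convergent.
Nevertheless, for every $\Delta>0$ and every integrable input $u$ on
$[0,\Delta]$ with $\|u_1\|_{L_1}>0$, the terms of $F_{\Ly(c)}[u](t)$ are
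unbounded at some $t\in[0,\Delta]$. In particular, $F_{\Ly(c)}$ converges
termwise on no ball $\ball$ with $R,\Delta>0$.
\end{theorem}

\begin{proof}
The bound on $c$ holds because $|\lambda^n|=pn$. Inverting the unitriangular
relations of Theorem~\ref{th:Radford} shows that the word $\lambda^n$ equals
$Q_{\lambda^n}$ plus a linear combination of the $Q_\xi$ with $\xi<\lambda^n$.
The images under $\Ly$ of distinct $Q_\xi$ are multiples of distinct monomials.
Since $\lambda$ is a Lyndon word, $\Ly(Q_{\lambda^n})=l_\lambda^n/n!$. Hence
$(\Ly(\lambda^n),l_\lambda^n)=1/n!$. Using $(pn)!\ge(n!)^p$, it follows that
\[
\big|(\Ly(c),l_\lambda^n)E_{l_\lambda^n}[u](t)\big|
=\frac{((pn)!)^s}{n!}\,|E_\lambda[u](t)|^n
\ge(n!)^{ps-1}|E_\lambda[u](t)|^n .
\]
As $ps>1$, this tends to infinity whenever $E_\lambda[u](t)\ne0$. Such a $t$
exists because $E_\lambda[u]$ is a $p$-fold primitive of $u_1$.
\end{proof}

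Since the terms are unbounded, no ordering of the individual monomials gives
even conditional convergence.

\begin{example}
Take $s=1$, $p=2$, and $u_1=1$. Then $c=\sum_n(2n)!\,(x_0x_1)^n$ and
$F_c[u](t)=1/(1-t^2)$ for $0\le t<1$. The term of $F_{\Ly(c)}[u](t)$ indexed by
$l_{x_0x_1}^n$ is
\[
\frac{(2n)!}{n!}\Big(\frac{t^2}{2}\Big)^n=1\cdot3\cdots(2n-1)\,t^{2n},
\]
which is unbounded in $n$ for every $t>0$. The other terms of degree $2n$
cancel all of it except $t^{2n}$. For instance,
\[
\Ly(24\,x_0x_1x_0x_1)=12\,l_{x_0x_1}^2-48\,l_{x_0x_0x_1x_1},
\]
and the two corresponding terms are $3t^4$ and $-2t^4$.
\end{example}

The gap in the proof of \cite[Theorem~4.7]{GRBD} is its first inequality. For
$l\in L^k$, it reads
\[
\Big|\sum_{\eta\in X^k}(c,\eta)(\Ly(\eta),l)\Big|
\le KM^kk!\,\Big|\sum_{\eta\in X^k}(\Ly(\eta),l)\Big| .
\]
This does not follow from \eqref{eq:LC}, because the numbers $(\Ly(\eta),l)$
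can have both signs. For example,
$\Ly(x_1x_0)=l_{x_0}l_{x_1}-l_{x_0x_1}$. With $c=x_0x_1$ and $l=l_{x_0x_1}$,
the left side is $1$ and the right side is $0$.

\subsection{A necessary and sufficient condition}

For $l=l_{\lambda_1}\cdots l_{\lambda_n}$, define
$w(l)=|\lambda_1|!\cdots|\lambda_n|!$. This weight plays the role that
$|\eta|!$ plays in \eqref{eq:LC}.

\begin{theorem}\label{th:criterion}
Let $d\in\re[[L]]$. Then $F_d$ converges termwise on some ball $\ball$ with
$R,\Delta>0$ if and only if there are $K_L,M_L>0$ such that
\begin{equation}\label{eq:criterion}
|(d,l)|\le K_LM_L^{|l|}\,w(l),\qquad l\in L^\ast .
\end{equation}
In that case, any $R,\Delta>0$ with $(m+1)M_L(\Delta+mR)<1$ will do.
\end{theorem}

\begin{proof}
Assume \eqref{eq:criterion}. Applying \eqref{eq:decay} to each factor of $E_l$
gives $|E_l[u](t)|\le(\Delta+mR)^{|l|}/w(l)$. Since $L^k$ has $(m+1)^k$
elements,
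\[
\sum_{l\in L^k}|(d,l)E_l[u](t)|\le K_L\big((m+1)M_L(\Delta+mR)\big)^k,
\]
which proves sufficiency.

Conversely, assume termwise convergence on $\ball$. Put
$\tau=\min\{R,\Delta\}$, and let $u_1,\ldots,u_m$ equal $1$ on $[0,\tau]$ and
$0$ afterwards. Then $E_\eta[u](\tau)=\tau^{|\eta|}/|\eta|!$ for every word, so
$E_l[u](\tau)=\tau^{|l|}/w(l)$. The terms of a convergent series are bounded,
which gives \eqref{eq:criterion} with $M_L=1/\tau$.
\end{proof}

Since $w(l)\ge1$, this contains the sufficient condition
$|(d,l)|\le K_LM_L^{|l|}$ of \cite[Theorem~4.6]{GRBD}, and it needs no estimate
for $\Ly^{-1}$.

\subsection{Other generators of the shuffle algebra}

Let $G\subset\allpoly$ be any set of homogeneous polynomials that freely
generates the shuffle algebra. The construction of $F_{\Ly(c)}$ works with $G$
in place of $L$ and expands $F_c$ in monomials in the $E_g$, $g\in G$. Call the
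result the \emph{$G$-expansion} of $F_c$. Theorem~\ref{th:degreewise} and its
proof carry over unchanged. The following lemma, proved in
Appendix~\ref{app:lemma}, shows that the obstruction to termwise convergence
persists as well.

\begin{lemma}\label{le:growth}
Let $z:(\allpoly,\shuffle)\to\re$ be a unital algebra homomorphism. Suppose
that $z(\eta)=0$ unless $3$ divides $|\eta|$, and that $z(\eta)\neq0$ for some
$\eta\in X^3$. Put $b_n=(3n)!\sum_{\eta\in X^{3n}}|z(\eta)|$. Then the sequence
$b_nr^n$ is unbounded for every $r>0$.
\end{lemma}

\begin{theorem}\label{th:generators}
Let $m\ge1$, and let $G$ be a set of homogeneous free generators of
$(\allpoly,\shuffle)$. There is a locally convergent $c$ such that the
$G$-expansion of $F_c$ converges termwise on no ball $\ball$ with $R,\Delta>0$.
\end{theorem}

\begin{proof}
Both $G$ and $L$ give homogeneous bases of $I/(I\shuffle I)$, where $I$ is the
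ideal of polynomials without constant term. As $x_0x_0x_1\in L$, some $g\in G$
has degree $3$. Let $z$ be the unital homomorphism with $z(g)=1$ and $z=0$ on
$G\setminus\{g\}$. It satisfies the hypotheses of Lemma~\ref{le:growth}, and in
degree $3n$ it extracts the coefficient of $g^{\shuffle n}$. Define
$(c,\eta)=|\eta|!\,\operatorname{sgn}z(\eta)$. The $G$-expansion of
$F_c[u](t)$ then contains the terms $b_nE_g[u](t)^n$. By the lemma, they are
unbounded whenever $E_g[u](t)\ne0$.

It remains to find such $u$ and $t$ for a given ball. Let $(u_0,\ldots,u_m)$
take constant values $v^1,v^2,v^3\in\{1\}\times\re^m$ on consecutive intervals
of lengths $t_1,t_2,t_3$, with $u=0$ afterwards. Then $E_g[u](t_1+t_2+t_3)$ is a
polynomial in $t_1,t_2,t_3$, and its coefficient of $t_1t_2t_3$ is
$\sum_{i,j,k}(g,x_ix_jx_k)v^3_iv^2_jv^1_k$. Since $g\ne0$ and
$\{1\}\times\re^m$ spans $\re^{m+1}$, this coefficient is nonzero for some
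$v^1,v^2,v^3$. The polynomial is then nonzero at arbitrarily small positive
$t_1,t_2,t_3$, and the corresponding inputs lie in the ball.
\end{proof}

\section{Conclusions}

The Lyndon word transduction leaves each homogeneous part of a Chen--Fliess
series unchanged. It therefore preserves local convergence, and the usual
truncation error bound, when the series is summed by degree. If there is at
least one input, it need not preserve absolute convergence of the individual
terms, and no other homogeneous free generators always do so. Termwise
convergence near zero holds exactly when $\Ly(c)$ satisfies
\eqref{eq:criterion}. It is not decided here whether this bound holds for all
$c$ with geometrically bounded coefficients, or for all $c$ with a finite
dimensional analytic realization.

\appendix

\section{Proof of Lemma~\ref{le:growth}}
\label{app:lemma}

For signatures of paths of finite length, Boedihardjo and Geng \cite{BG} ruled
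out such a pattern of vanishing coefficients, using invariance under
multiplication by roots of unity. Here $z$ need not come from a path. That
invariance is combined instead with unitary matrix developments, as used in
\cite{CL}.

Suppose that $b_nr^n\le C$ for all $n$. Let $A_0,\ldots,A_m$ be skew-Hermitian
$4\times4$ matrices of operator norm at most $a$. Write
$A_\eta=A_{i_1}\cdots A_{i_k}$ for $\eta=x_{i_1}\cdots x_{i_k}$, and set
\[
f(\zeta)=\sum_{\eta\in X^\ast}z(\eta)A_\eta\,\zeta^{|\eta|},\qquad
\zeta\in\mathbb{C}.
\]
This series converges absolutely, and
$\|f(\zeta)\|\le C\exp(ar^{-1/3}|\zeta|)$. Thus $f$ is entire of exponential
type.

Let $\tilde\xi$ denote the reversal of a word $\xi$. For nonempty $\eta$, one
has the antipode identity
\[
\sum_{\xi\nu=\eta}(-1)^{|\xi|}\,\tilde\xi\shuffle\nu=0,
\]
since the sum telescopes once \eqref{eq:shuffle} is applied to its terms. Also
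$A_{\tilde\xi}^{\,\ast}=(-1)^{|\xi|}A_\xi$. As $z$ is real and multiplicative,
it follows for real $\zeta$ that
\[
f(\zeta)^\ast f(\zeta)
=\sum_{\eta\in X^\ast}A_\eta\,\zeta^{|\eta|}
\sum_{\xi\nu=\eta}(-1)^{|\xi|}z(\tilde\xi)z(\nu)=\mathrm{Id}.
\]
Moreover, $f(e^{2\pi i/3}\zeta)=f(\zeta)$. Hence $f$ is bounded on three rays
that divide the plane into sectors of angle $2\pi/3$. By the
Phragm\'en--Lindel\"of theorem, an entire function of exponential type that is
bounded on the sides of a sector of angle less than $\pi$ is bounded in the
sector \cite[Section~5.61]{Titchmarsh}. Every entry of $f$ is therefore
bounded, and so is constant by Liouville's theorem.

In particular, $\sum_{\eta\in X^3}z(\eta)A_\eta=0$ for all skew-Hermitian
$A_0,\ldots,A_m$. The skew-Hermitian matrices are a real form of
$\mathbb{C}^{4\times4}$, so this polynomial identity holds for all complex
matrices. Given $\eta=x_{i_1}x_{i_2}x_{i_3}$, take
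$A_i=\sum_{j:\,i_j=i}e_{j,j+1}$, where the $e_{j,j+1}$ are matrix units. The
$(1,4)$ entry of the identity is then $z(\eta)=0$. Thus $z$ vanishes on $X^3$,
a contradiction. \qed

\end{document}
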